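# The broadcast approach on a product of two Gaussian channels: the exact rate region when no three receivers are mutually unmatched

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers a product of two Gaussian broadcast channels with finitely many receivers, each of which may decode any subset of the transmitted bits. The region of total decoded rates governs the broadcast approach to two parallel fading channels whose gains are unknown to the transmitter. It is shown that if no three receivers are mutually unmatched, this region is described by a geometric program and is achieved by superposition coding with independent Gaussian inputs. This determines the expected capacity for every joint fading law in which one subchannel has two states and the other has finitely many. The condition is sharp: every pair of degradation orders that violates it admits gains for which the scheme is suboptimal. Without the condition, the scheme attains half of every achievable rate vector and is optimal in the low-power limit. Finally, for $L$ subchannels with equal powers and i.i.d. positive gains, whose capacities have variance $V\in(0,\infty)$, the expected capacity is $(1+o(1))\sqrt{VL\log L}$ below the ergodic capacity.

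## I. Introduction

A transmitter that does not know the state of a slowly fading channel can regard each possible state as one receiver of a broadcast channel [1]. The better the state, the more of the data is decoded. This is the broadcast approach [2], and the largest average decoded rate is the expected capacity [3]. The designer is free to use common, partially common and particular messages, and only the total rate decoded in each state matters.

For one scalar Gaussian channel the states are degraded versions of each other, and superposition coding is optimal [4], [2]. Once a codeword spans two fading blocks or two carriers, this ordering is lost. A state may be stronger than another on the first subchannel and weaker on the second. Two such states are said to be unmatched.

El Gamal [5] found the capacity region of a product of degraded channels with two unmatched receivers. Further two-receiver products and sums are solved in [6] and [7]. Gohary and Davidson [8] studied a Gaussian product with three mutually unmatched receivers, a common message and three particular messages. They proposed giving each receiver its own power partition, and observed that the resulting relaxation is a geometric program. We take this strategy from their work, but use none of its results.

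Less is known when the messages are not prescribed. Whiting and Yeh [9] treated a delay of one fading block and certain cases with two blocks. Cohen, Steiner and Shamai [10] designed and optimized a layered code for two subchannels with two states each; see also the survey [11, Sec. 2.6]. To our knowledge, no converse covering all parameters of even this four-state channel has been given.

In this paper we determine the region of total rates for two subchannels and any finite set of receivers of which no three are mutually unmatched (Theorem 3). This class contains every finite-state channel in which one subchannel has two states. For two i.i.d. two-state subchannels we obtain the expected capacity in closed form. The excluded pattern is the arrangement of receivers in [8], and we show that it is a real obstruction (Theorem 4). For arbitrary finite sets of receivers on two subchannels, we find the region to within a factor of two, and exactly in the low-power limit (Theorem 5). For many subchannels with i.i.d. positive gains, we find the second-order term of the expected capacity (Theorem 6).

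The proof of the main result has three stages. First, we describe superposition codes with overlapping codebooks by a single submodular function of the two undecoded powers. Second, we associate with an arbitrary code its mutual information as a function of the two gains, together with one conditional version for each receiver. This gives an outer bound in the form of a geometric program. (For scalar channels, codes were studied through such functions in [12].) Third, we flatten the mutual information away from the receivers and take a Legendre-type transform of it. The transform is a superposition code that is at least as good as the original code at every receiver. This step is modelled on the passage from utilities to prices in the theory of selling several goods [13], [14].

Section II gives the model, and Section III the achievable region. The outer bound is derived in Section IV and its tightness is proved in Section V. Section VI states the main result. Section VII treats mutually unmatched triples, and Section VIII treats many subchannels. Most of the proofs are in the appendices.

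*Notation:* Logarithms are natural, $C(x)=\frac12\log(1+x)$, and for vectors $t$ and $z$,
$$c(t,z)=\sum_i C(t_iz_i).$$
Inequalities between vectors, the maximum $\vee$ and the minimum $\wedge$ are entrywise. A function $f$ is submodular if $f(t\vee t')+f(t\wedge t')\le f(t)+f(t')$. We will often use the fact that
$$C(xu)-C(x'u)\ \text{ is non-decreasing in } u\ge 0\ \text{ whenever } x\ge x'\ge0. \tag{1}$$

## II. System Model

There are $L$ real subchannels. A receiver is identified with its vector of power gains $s\in[0,\infty)^L$, and $\mathcal K$ is the set of receivers. In a block of length $n$, the output at gain vector $t$ is $Y(t)=(Y_1,\dots,Y_L)$, where
$$Y_i=\sqrt{t_i}\,X_i+N_i,\qquad X_i\in\mathbb R^n,$$
and the noise samples are independent standard Gaussians. There is no feedback.

A code maps a finite string of independent fair bits to $X=(X_1,\dots,X_L)$, subject to $\mathrm E\|X_i\|^2\le nP_i$, where $P_i>0$. It also assigns to each $s\in\mathcal K$ a subset $W_s$ of the bits, which that receiver must recover from $Y(s)$. The subsets need not be nested.

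A non-negative vector $R=(R_s)_{s\in\mathcal K}$ is achievable if there is a sequence of codes such that, for every $s$, the probability of failing to recover $W_s$ tends to zero and $\liminf H(W_s)/n\ge R_s$. The set $\mathcal C$ of achievable vectors is the *total-rate region*. It is closed, by a diagonal argument, when $\mathcal K$ is finite. In that case it is the image of the capacity region with one message for every subset of receivers, under the map that adds up the rates decoded by each receiver.

If the gain vector $S$ is random, the *expected capacity* $C_{\rm exp}$ is the supremum of $\mathrm E R_S$ over measurable $R\in\mathcal C$.

Except in Lemma 2 and Section VIII, we take $L=2$ and $\mathcal K$ finite. Two receivers are *unmatched* if each has a strictly larger gain than the other on one subchannel. We let $\mathcal T_i$ consist of $0$ and the gains that occur on subchannel $i$, and we write
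$$\mathcal T=\mathcal T_1\times\mathcal T_2,\qquad P=(P_i),\qquad \mathcal Z=\prod_i[0,P_i].$$

## III. An Achievable Rate Region

On each subchannel we superimpose Gaussian layers. A point $z\in\mathcal Z$ describes a receiver that decodes subchannel $i$ down to a residual power $z_i$. A message may enter the two subchannels at different depths, and it then indexes every later layer. Let $\rho(z)$ be the total rate of the messages that enter above $z_1$ on the first subchannel or above $z_2$ on the second.

Accordingly, we call $\rho:\mathcal Z\to\mathbb R$ a *layering function* if it is non-increasing and submodular, and $\rho(P)=0$. Let $\mathcal R$ be the set of vectors $R\ge0$ for which there are a layering function $\rho$ and points $z^s\in\mathcal Z$ such that, for all $s\in\mathcal K$,
$$R_s\le\rho(z^s), \tag{2a}$$
$$\rho(z^s)-\rho(z)\le c(s,z)-c(s,z^s)\qquad\text{for all } z\in\mathcal Z \text{ with } z\ge z^s. \tag{2b}$$

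*Theorem 1:* $\mathcal R\subseteq\mathcal C$.

*Proof:* See Appendix I. The code is an instance of superposition coding with joint decoding; cf. [15]. ∎

Note that (2b) holds if $z^s$ minimizes $\rho(z)+c(s,z)$. Our layering functions will come from the following lemma, which is a case of Topkis's theorem on partial optimization over a lattice [16].

*Lemma 1:* Let $T_1,T_2\subset[0,\infty)$ be compact sets containing $0$, and let $d(t,z)$ be either $c(t,z)$ or $\frac12 t\cdot z$. Let $g$ be continuous and submodular on $T=T_1\times T_2$, with $g(0)=0$ and $g(t)\le d(t,P)$. Then
$$\rho(z)=\max_{t\in T}\,[g(t)-d(t,z)] \tag{3}$$
is a layering function.

*Proof:* Clearly $\rho$ is non-increasing and $\rho(P)=0$. Let $z\le z'$, and let $t$ and $t'$ attain the maxima at $z$ and $z'$. Put
$$v=(t_1\vee t_1',\,t_2\wedge t_2'),\qquad v'=(t_1\wedge t_1',\,t_2\vee t_2').$$
Then $g(t)+g(t')\le g(v)+g(v')$. This is submodularity if $t$ and $t'$ are comparable, and otherwise $\{v,v'\}=\{t,t'\}$. Moreover,
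$$d(v,(z_1,z_2'))+d(v',(z_1',z_2))\le d(t,z)+d(t',z'),$$
because on each subchannel the left side pairs the larger gain with the smaller power; cf. (1). Hence $\rho(z)+\rho(z')\le\rho(z_1,z_2')+\rho(z_1',z_2)$, which is submodularity in two variables. ∎

## IV. An Outer Bound on the Total-Rate Region

Consider the following properties of a function $F$ of the gain vector.

- (A1) $F(0)=0$, and $0\le F(t')-F(t)\le c(t',P)-c(t,P)$ whenever $t\le t'$.
- (A2) $F$ is submodular.
- (A3) $e^{2F}$ is concave in each coordinate separately.
- (A4) For every $s$ there is $q\in\mathcal Z$ such that $F(t)\le F(s)+\frac12q\cdot(t-s)$ for all $t$.

*Lemma 2:* Let $L$ and $\mathcal K$ be arbitrary, and let $R\in\mathcal C$. There are functions $G$ and $F_s$, $s\in\mathcal K$, on $[0,\infty)^L$ that satisfy (A1)–(A4) and
$$G(t)\le R_s+F_s(t)\quad\text{for all } t,\qquad G(s)=R_s+F_s(s). \tag{4}$$

*Proof:* See Appendix II. ∎

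Here $G(t)$ is a limit of $\frac1nI(X;Y(t))$, and $F_s(t)$ is a limit of $\frac1nI(X;Y(t)\mid W_s)$.

Let $\mathcal O$ be the set of vectors $R\ge0$ for which there are functions $G$ and $F_s$ on the finite grid $\mathcal T$ that satisfy (A1)–(A3) and (4). By Lemma 2,
$$\mathcal C\subseteq\mathcal O. \tag{5}$$

*Remark 1:* In the variables $e^{2R_s}$, $e^{2G(t)}$ and $e^{2F_s(t)}$, the constraints (A1), (A2) and (4) are monomial. Constraint (A3) says that a weighted average of two variables is at most a third, so it is posynomial. Hence the constraints are convex in $(R,G,F_s)$, and maximizing a weighted sum of rates over $\mathcal O$ is a geometric program of size polynomial in $|\mathcal K|$. □

## V. Tightness of the Outer Bound

Call $s\in\mathcal K$ an *upper* receiver if no $t\in\mathcal K$ has $t_1<s_1$ and $t_2>s_2$. Call it a *lower* receiver if no $t\in\mathcal K$ has $t_1>s_1$ and $t_2<s_2$. A receiver that is neither is the middle one of three mutually unmatched receivers.

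The first lemma removes the interaction between the two gains in quadrants that contain no receiver.

*Lemma 3:* Let $G$ be submodular on $\mathcal T$. There is a submodular function $g\le G$ on $\mathcal T$ that equals $G$ on $\mathcal K\cup\{0\}$ and satisfies
$$g(t)+g(s)=g(t_1,s_2)+g(s_1,t_2) \tag{6}$$
whenever $s$ is upper, $t_1\le s_1$ and $t_2\ge s_2$, and also whenever $s$ is lower, $t_1\ge s_1$ and $t_2\le s_2$.

*Proof:* See Appendix III-A. ∎

The second lemma compares an undecoded signal with independent Gaussian inputs. The comparison holds only on one side of the receiver.

*Lemma 4:* Let $F$ satisfy (A1)–(A3) on $\mathcal T$, and let $s\in\mathcal T$. There is $\zeta\in\mathcal Z$ such that $F(s)\ge c(s,\zeta)$ and
$$F(t)-F(s)\le c(t,\zeta)-c(s,\zeta)\qquad\text{for all } t\in\mathcal T \text{ with } t_1\ge s_1.$$

*Proof:* See Appendix III-B. ∎

*Theorem 2:* If no three receivers are mutually unmatched, then $\mathcal O\subseteq\mathcal R$.

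*Proof:* Let $R\in\mathcal O$, with associated functions $G$ and $F_s$, and let $g$ be given by Lemma 3. Put
$$\ell_t(z)=g(t)-c(t,z),\qquad \rho(z)=\max_{t\in\mathcal T}\ell_t(z).$$
Since $g(0)=0$ and $g\le G\le c(\cdot,P)$, Lemma 1 shows that $\rho$ is a layering function. It remains to find $z^s$ for each receiver $s$. Every receiver is upper or lower, and the two cases differ only by an exchange of the subchannels. We therefore assume that $s$ is upper.

Let $\zeta$ be given by Lemma 4 for $F_s$ and $s$. By Lemma 3 and (4), $g(t)-g(s)\le G(t)-G(s)\le F_s(t)-F_s(s)$. Hence
$$g(t)-g(s)\le c(t,\zeta)-c(s,\zeta)\qquad\text{if } t_1\ge s_1. \tag{7}$$
Also,
$$\ell_s(\zeta)=R_s+F_s(s)-c(s,\zeta)\ge R_s. \tag{8}$$
We will show that the continuous function
$$h(z)=\rho(z)+c(s,z)=\max_{t\in\mathcal T}\,[\ell_t(z)+c(s,z)] \tag{9}$$
has a minimizer over $\mathcal Z$ that is at most $\zeta$.

*Step 1: $h$ is non-decreasing in $z_2$ on the set $z_2\ge\zeta_2$.* Let $t_2>s_2$. We have
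$$g(t)-g(t_1,s_2)\le g(s_1,t_2)-g(s).$$
For $t_1\ge s_1$ this is submodularity, and for $t_1<s_1$ it holds with equality by (6). By (7) and (1), the right side is at most $C(t_2z_2)-C(s_2z_2)$. Thus $\ell_t(z)\le\ell_{(t_1,s_2)}(z)$. The maximum in (9) may therefore be restricted to $t_2\le s_2$, and by (1) each such term is non-decreasing in $z_2$.

*Step 2: $h$ is non-decreasing in $z_1$ on the set $z_1\ge\zeta_1$, $z_2\le\zeta_2$.* Let $t_1>s_1$. If $t_2\ge s_2$, then submodularity, (7) and (1) give
$$g(t)-g(s_1,t_2)\le g(t_1,s_2)-g(s)\le C(t_1z_1)-C(s_1z_1),$$
so $\ell_t(z)\le\ell_{(s_1,t_2)}(z)$. If $t_2<s_2$, then (7), and (1) applied on both subchannels, give
$$g(t)-g(s)\le c(t,\zeta)-c(s,\zeta)\le c(t,z)-c(s,z),$$
so $\ell_t(z)\le\ell_s(z)$. The maximum in (9) may therefore be restricted to $t_1\le s_1$, and each such term is non-decreasing in $z_1$.

Now take any minimizer of $h$. By Step 1 we may replace $z_2$ by $z_2\wedge\zeta_2$, and then by Step 2 we may replace $z_1$ by $z_1\wedge\zeta_1$. The resulting minimizer $z^s\le\zeta$ satisfies (2b). By (8), $\rho(z^s)\ge\rho(\zeta)\ge\ell_s(\zeta)\ge R_s$, which is (2a). ∎

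## VI. The Total-Rate Region and the Expected Capacity

We can now state the main result.

*Theorem 3:* Consider two Gaussian subchannels and a finite set of receivers, no three of which are mutually unmatched. Then
$$\mathcal C=\mathcal R=\mathcal O.$$

*Proof:*

- Achievability: Theorems 2 and 1 give $\mathcal O\subseteq\mathcal R\subseteq\mathcal C$.
- Converse: $\mathcal C\subseteq\mathcal O$ by (5). ∎

The hypothesis holds whenever the receivers can be divided into two degraded chains, of any lengths. No time sharing is needed.

*Corollary 1:* Suppose that one gain takes at most two values and the other takes finitely many. For every joint law of the gains, $C_{\rm exp}$ is the value of the geometric program $\max_{R\in\mathcal O}\mathrm E R_S$.

*Proof:* Among any three states, two share a gain and hence are not unmatched. ∎

For the channel of [10] the program can be solved explicitly.

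*Corollary 2:* Let $P_1=P_2=\bar P$, $0<a<b$ and $0<p<1$. Let the two gains be independent, each equal to $b$ with probability $p$ and to $a$ with probability $\bar p=1-p$. Put $\Delta(u)=C(bu)-C(au)$. Then
$$C_{\rm exp}=2C(a\bar P)+(1-\bar p^2)\Delta(x)-2\bar p^2C(ax)+p^2\Delta(y)-2p\bar p\,C(ay), \tag{10}$$
where $x$ and $y$ are the points of $[0,\bar P]$ nearest to
$$\frac{1-\bar p^2}{2\bar p^2}\cdot\frac{b-a}{ab}-\frac1b\qquad\text{and}\qquad \frac{p}{2\bar p}\cdot\frac{b-a}{ab}-\frac1b,$$
respectively.

*Proof:* See Appendix IV. ∎

The code that attains (10) is of the layered kind designed in [10]. The new part of Corollary 2 is the converse.

## VII. Channels with Three Mutually Unmatched Receivers

The hypothesis of Theorem 3 depends only on how the receivers are ranked on each subchannel. It is the weakest such hypothesis under which superposition coding with independent inputs, in the form of Section III, is always optimal.

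*Theorem 4:* Fix two rankings of the receivers, with ties allowed, under which some three receivers are mutually unmatched. There are gains with these rankings, and powers, for which $\mathcal C$ is strictly larger than the closed convex hull of $\mathcal R$.

*Proof:* See Appendix V. ∎

The better code sends one codeword on both subchannels to the two outer receivers, which reduces the interference seen by the middle one. A message of this partially common type is not among those considered in [8]. A related failure of superposition coding for products of erasure channels was found in [17].

The loss is bounded, and in relative terms it vanishes at low power. Let $\mathcal L$ be the set of vectors $R\ge0$ for which there are a submodular function $g$ on $\mathcal T$ and points $q^s\in\mathcal Z$ such that, for all $s\in\mathcal K$ and $t\in\mathcal T$,
$$g(0)=0,\qquad g(t)\le\tfrac12t\cdot P, \tag{11a}$$
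$$\max\big\{R_s,\ g(t)-\tfrac12t\cdot q^s\big\}\le g(s)-\tfrac12s\cdot q^s. \tag{11b}$$
These constraints are linear, so $\mathcal L$ is a polytope.

*Theorem 5:* For two subchannels and any finite set of receivers, let $\Lambda=\max_{s,i}s_iP_i$. Then
$$\tfrac12\,\mathcal C\subseteq\mathcal R\qquad\text{and}\qquad \tfrac1{1+\Lambda}\,\mathcal L\subseteq\mathcal R\subseteq\mathcal C\subseteq\mathcal L.$$

*Proof:* See Appendix VI. ∎

Since $\mathcal L(\epsilon P)=\epsilon\mathcal L(P)$, the regions $\epsilon^{-1}\mathcal C(\epsilon P)$ converge to $\mathcal L(P)$ as $\epsilon\to0$. Thus a linear program gives the low-power slope of the expected capacity for every finitely supported joint law of two gains.

## VIII. Products of Many Subchannels

Shamai and Steiner [2] observed that, for multi-antenna channels, a single layer performs nearly as well as their layered schemes. For many parallel subchannels, Lemma 2 yields a statement of this kind that covers all codes.

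*Theorem 6:* Let $P_i=\bar P$ for all $i$, and let $S_1,\dots,S_L$ be i.i.d. with a fixed law such that $\Pr(S_1>0)=1$. Suppose that $C(S_1\bar P)$ has mean $\bar C$ and variance $V\in(0,\infty)$. Then, as $L\to\infty$,
$$C_{\rm exp}=L\bar C-(1+o(1))\sqrt{VL\log L},$$
and a single-layer code attains this expansion.

*Proof:* See Appendix VII. ∎

The theorem includes Rayleigh fading. The positivity assumption cannot be dropped, since for on–off gains separate coding on the subchannels attains $L\bar C$. An analogous result on the asymptotic optimality of selling goods in one bundle appears in [18].

## IX. Conclusion

For two Gaussian subchannels and finitely many receivers, superposition coding with independent Gaussian inputs attains the total-rate region for all gains with given degradation orders exactly when no three receivers are mutually unmatched. In that case the region is described by a geometric program. We have not determined the exact region at finite power when such a triple is present, nor for three or more subchannels. Theorem 4 shows that the first problem requires codes beyond those of Section III. For the second, a replacement for Lemma 1 would be needed.

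## Appendix I
## Proof of Theorem 1

On subchannel $i$, choose levels $P_i=u_{i,0}>u_{i,1}>\dots>u_{i,m_i}=0$ that include every $z_i^s$. Put $\rho_{jk}=\rho(u_{1,j},u_{2,k})$, and extend this array by $\rho_{jk}=\rho(0)$ if $j=m_1+1$ or $k=m_2+1$. For $1\le j\le m_1+1$ and $1\le k\le m_2+1$, define
$$\nu_{jk}=\rho_{j,k-1}+\rho_{j-1,k}-\rho_{j-1,k-1}-\rho_{jk}.$$
These numbers are non-negative, by submodularity when $j\le m_1$ and $k\le m_2$, and by monotonicity otherwise. The sum of $\nu_{j'k'}$ over $j'>j$, $k'>k$ telescopes to $\rho(0)-\rho_{jk}$. Since $\rho_{00}=0$,
$$\sum_{j'\le j\ \text{or}\ k'\le k}\nu_{j'k'}=\rho_{jk}. \tag{12}$$

Fix $\epsilon\in(0,1)$ and form an array of messages, in which the message in row $j$ and column $k$ has $\lfloor(1-\epsilon)n\nu_{jk}/\log2\rfloor$ bits. For $j\le m_1$, layer $j$ of subchannel 1 has one codeword for each value of all the messages in rows $1,\dots,j$. Its entries are i.i.d. Gaussian with variance $u_{1,j-1}-u_{1,j}$. Layer $k$ of subchannel 2 is defined in the same way from columns $1,\dots,k$. All codewords are drawn independently, and each input is the sum of its layers.

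Let $z^s=(u_{1,J},u_{2,K})$. Receiver $s$ decodes the first $J$ rows and the first $K$ columns by joint typicality, treating the remaining layers as noise. By (12), its rate tends to $(1-\epsilon)\rho(z^s)$.

Classify each wrong candidate by the largest $j\le J$ such that its first $j$ rows are correct, and the largest $k\le K$ such that its first $k$ columns are correct. By (12), class $(j,k)$ has at most $\exp(n(1-\epsilon)(\rho_{JK}-\rho_{jk}))$ members, and it is empty if $\rho_{JK}=\rho_{jk}$.

A member of this class shares the first $j$ layers of subchannel 1 and the first $k$ layers of subchannel 2 with the transmitted signal. Its other layers are independent of that signal. By the joint typicality lemma [19], it passes the test with probability at most
$$\exp\big(-n[c(s,(u_{1,j},u_{2,k}))-c(s,z^s)-\delta]\big),$$
where $\delta>0$ can be made arbitrarily small. By (2b), the total error probability of each non-empty class tends to zero.

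To meet the power constraints, reduce all variances by a common factor close enough to one to preserve these strict inequalities, and send zero whenever a constraint would be violated. There are finitely many receivers, so some deterministic sequence of codes serves all of them. Letting $\epsilon\to0$ completes the proof.

## Appendix II
## Proof of Lemma 2

We use the following identities. Let $X$ be a finite-valued random vector, let $Y=\mathrm{diag}(\sqrt\lambda)X+N$ with $N$ standard Gaussian, and let $\Phi=\mathrm{Cov}(X\mid Y)$. As a function of $\lambda$, the mutual information $I(X;Y)$ has gradient $\frac12\mathrm{diag}(\mathrm E\Phi)$ and Hessian $-\frac12\mathrm E[\Phi\circ\Phi]$, where $\circ$ is the entrywise product [20], [21].

Fix a code and a subset $W$ of its bits, possibly empty. Put $F(t)=\frac1nI(X;Y(t)\mid W)$, and let $\Phi_{ij}$ be the $n\times n$ blocks of $\mathrm{Cov}(X\mid Y(t),W)$. Applying the identities for each value of $W$ gives
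$$\partial_iF=\frac1{2n}\mathrm E\,\mathrm{tr}\,\Phi_{ii},\qquad \partial_i\partial_jF=-\frac1{2n}\mathrm E\|\Phi_{ij}\|_{\rm F}^2. \tag{13}$$
We verify the four properties for positive gains. They extend to the boundary by continuity.

- Linear estimation of $X_i$ from $Y_i$ gives $0\le2\partial_iF\le P_i/(1+t_iP_i)$. This implies (A1).
- The mixed derivatives are non-positive, which gives (A2).
- By the Cauchy–Schwarz inequality, $-2\partial_i^2F\ge(2\partial_iF)^2$. This is (A3), a form of Costa's entropy power inequality [22].
- By the Schur product theorem, $F$ is concave. Thus (A4) holds with $q=2\nabla F(s)$.

All four properties are preserved under pointwise limits. For (A4) this uses the compactness of $\mathcal Z$.

Now take codes that achieve $R$. By discarding bits from $W_s$, we may assume that $H(W_s)/n\to R_s$. Let $G_n$ and $F_{s,n}$ be the functions above for $W$ empty and for $W=W_s$. Then
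$$G_n(t)-F_{s,n}(t)=\tfrac1nI(W_s;Y(t))\le R_s+o(1).$$
At $t=s$, Fano's inequality shows that the left side tends to $R_s$. By (A1), the functions vanish at $0$ and have a common Lipschitz constant. Choose a subsequence along which $G_n$ converges pointwise, and for each $s$ a further subsequence along which $F_{s,n}$ does. The limits satisfy (4).

## Appendix III
## Proofs of Lemmas 3 and 4

### A. Proof of Lemma 3

A *cell* is a rectangle $e=[x,x']\times[y,y']$, where $x<x'$ are consecutive in $\mathcal T_1$ and $y<y'$ are consecutive in $\mathcal T_2$. Its weight under a function $f$ is
$$w_f(e)=f(x,y')+f(x',y)-f(x,y)-f(x',y').$$
For a larger grid rectangle, the same expression is the sum of the weights of its cells. Hence $f$ is submodular exactly when all its weights are non-negative.

Call $e$ upper if $x'\le s_1$ and $y\ge s_2$ for some upper receiver $s$. Call it lower if $x\ge s_1'$ and $y'\le s_2'$ for some lower receiver $s'$. No cell is both, since then $s_1'<s_1$ and $s_2'>s_2$, contrary to $s$ being upper.

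For an upper cell, let $\chi_e$ be the indicator of $\{t:t_1\le x,\ t_2\ge y'\}$. For a lower cell, let it be the indicator of $\{t:t_1\ge x',\ t_2\le y\}$. In either case $\chi_e$ has weight one on $e$ and weight zero on every other cell. It vanishes at $0$, and it vanishes on $\mathcal K$ by the definitions of upper and lower receivers. Put
$$g=G-\sum_{e\ \text{upper or lower}}w_G(e)\,\chi_e.$$
Then $g\le G$, with equality on $\mathcal K\cup\{0\}$. The weights of $g$ are zero on upper and lower cells, and equal those of $G$ elsewhere. So $g$ is submodular, and summing its weights over the rectangle with corners $s$ and $t$ gives (6).

### B. Proof of Lemma 4

Let $\phi$ be the restriction of $F$ to a line of the grid in direction $i$, and let $x\in\mathcal T_i$. We first show that there is $u\in[0,P_i]$ such that
$$\phi(x')-\phi(x)\le C(x'u)-C(xu)\qquad\text{for all }x'\in\mathcal T_i. \tag{14}$$

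If $x=0$, take $u=P_i$ and use (A1). Otherwise, let $\alpha+\beta x'$ be the affine function that agrees with $e^{2\phi}$ at $x$ and at the predecessor of $x$ in $\mathcal T_i$. By (A3) it dominates $e^{2\phi}$, so $\alpha\ge e^{2\phi(0)}$. By (A1) and (A3), $0\le\beta\le e^{2\phi(0)}P_i$. With $u=\beta/\alpha$ we have $e^{2\phi(x')}\le\alpha(1+x'u)$, with equality at $x'=x$. This is (14).

Choose $\zeta_1$ by applying (14) to $F(\cdot,0)$ at $s_1$, and $\zeta_2$ by applying it to $F(s_1,\cdot)$ at $s_2$. Taking $x'=0$ in both gives
$$F(s)=F(s_1,0)+[F(s)-F(s_1,0)]\ge C(s_1\zeta_1)+C(s_2\zeta_2).$$
If $t_1\ge s_1$, then (A2) gives $F(t)-F(s_1,t_2)\le F(t_1,0)-F(s_1,0)$. Therefore
$$F(t)-F(s)\le[F(t_1,0)-F(s_1,0)]+[F(s_1,t_2)-F(s)]\le c(t,\zeta)-c(s,\zeta).$$

## Appendix IV
## Proof of Corollary 2

### A. Converse

Take a feasible point $(R,G,F_s)$ of the constraints that define $\mathcal O$. By Remark 1, we may average it with its image under the exchange of the subchannels. This preserves the expected rate and makes $G$ symmetric. By (A1), there are $x,y\in[0,\bar P]$ with
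$$G(a,b)-G(a,a)=\Delta(x),\qquad G(b,b)-G(a,b)=\Delta(y).$$

Let $F=F_{(a,a)}$, and apply (14) to $F(\cdot,a)$ at $a$. By (4), the resulting $u$ satisfies $\Delta(u)\ge F(b,a)-F(a,a)\ge\Delta(x)$, so $u\ge x$. Using (14) at $0$ gives $F(a,a)-F(0,a)\ge C(ax)$. In the same way, $F(a,a)-F(a,0)\ge C(ax)$. By (A2), the sum of these two differences is at most $F(a,a)$. Thus $F(a,a)\ge2C(ax)$.

The same argument in one direction gives $F_{(a,b)}(a,b)\ge C(ay)$. Since $G(a,a)\le2C(a\bar P)$, (4) now yields
$$\begin{aligned}
R_{(a,a)}&\le2C(a\bar P)-2C(ax),\\
R_{(a,b)}=R_{(b,a)}&\le2C(a\bar P)+\Delta(x)-C(ay),\\
R_{(b,b)}&\le2C(a\bar P)+\Delta(x)+\Delta(y).
\end{aligned}\tag{15}$$
Averaging gives the expression in (10).

For $\kappa>0$, the derivative of $\Delta(u)-\kappa C(au)$ has the sign of $b-a-\kappa a(1+bu)$. Taking $\kappa=2\bar p^2/(1-\bar p^2)$ and $\kappa=2\bar p/p$ shows that the stated $x$ and $y$ maximize (10). The first of these values of $\kappa$ is the smaller, so $y\le x$.

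### B. Achievability

Use three layers on each subchannel, with powers $\bar P-x$, $x-y$ and $y$.

- The first layers carry a message of rate $2C(a\bar P)-2C(ax)$, which is always decoded.
- The second layers jointly carry a message of rate $C(ax)+C(bx)-C(ay)-C(by)$, which is decoded if at least one gain is $b$.
- Each third layer carries its own message of rate $C(by)$, which is decoded if the gain of that subchannel is $b$.

These rates meet (15) with equality.

## Appendix V
## Proof of Theorem 4

Let $P_1=P_2=1$ and $\tau=1/20$. Give the three mutually unmatched receivers the gains
$$s^1=(14,\tau),\qquad s^2=(1,1),\qquad s^3=(\tau,14),$$
and denote their rates by $R_1,R_2,R_3$. Give every other receiver positive gains consistent with the rankings, and rate zero.

Let $X_i=U_i+U_0$, where $U_0,U_1,U_2$ are independent Gaussian codewords of variance $1/2$. The pair $(U_1,U_2)$ carries a message of rate $\frac12\log\frac{15}8$, and $U_0$ carries a message of rate $\frac12\log8$. Receivers $s^1$ and $s^3$ decode both messages successively from their strong subchannels. Receiver $s^2$ decodes the first message, because
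$$I(U_1,U_2;Y(s^2))=\frac12\log\frac{2^2-(1/2)^2}{(3/2)^2-(1/2)^2}=\frac12\log\frac{15}8 .$$
Hence $\mathcal C$ contains a point with
$$R_1+R_3+\tfrac58R_2=\tfrac{21}{16}\log\tfrac{15}8+\log8. \tag{16}$$

Now let $R\in\mathcal R$. Write $z=z^{s^2}$ and $r=\rho(z)$. Applying (2b) at the point $P$ gives $R_2\le r\le\sum_i[C(1)-C(z_i)]$. For any receiver $s$, applying (2b) at $z^s\vee z$ gives
$$R_s\le\rho(z^s\vee z)+c(s,z^s\vee z)-c(s,z^s)\le r+c(s,z).$$
Therefore
$$R_1+R_3+\tfrac58R_2\le\sum_{i=1}^2\Big[\tfrac{21}8\big(C(1)-C(z_i)\big)+C(14z_i)\Big]+2C(\tau).$$
The derivative of the $i$-th summand has the sign of $1-2z_i$. The right side is thus at most
$$\tfrac{21}{16}\log\tfrac{16}9+\log8+\log\tfrac{21}{20}.$$
This is less than (16), since $\frac{21}{16}\log\frac{135}{128}>0.06>\log\frac{21}{20}$. The bound is linear in $R$, so it holds on the closed convex hull of $\mathcal R$.

## Appendix VI
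## Proof of Theorem 5

### A. The inclusion $\mathcal C\subseteq\mathcal L$

Let $R\in\mathcal C$. Take $G$ and $F_s$ from Lemma 2, and let $q^s$ be given by (A4) for $F_s$ at $s$. Taking $t=0$ in (A4) gives $F_s(s)\ge\frac12s\cdot q^s$. Together with (4), this shows that, for all $t\ge0$,
$$\max\big\{R_s,\ G(t)-\tfrac12t\cdot q^s\big\}\le G(s)-\tfrac12s\cdot q^s. \tag{17}$$
Also $G(t)\le c(t,P)\le\frac12t\cdot P$. Hence $g=G$ satisfies (11).

### B. The inclusion $\frac1{1+\Lambda}\mathcal L\subseteq\mathcal R$

Given a solution of (11), define $\rho$ by (3) with $T=\mathcal T$ and $d(t,z)=\frac12t\cdot z$. By (11b), the maximum at $z=q^s$ is attained at $t=s$. Hence
$$\rho(q^s)\ge R_s,\qquad \rho(q^s)-\rho(z)\le\tfrac12s\cdot(z-q^s). \tag{18}$$
For $z\ge q^s$, the last expression is at most $(1+\Lambda)[c(s,z)-c(s,q^s)]$. So the layering function $\rho/(1+\Lambda)$ and the points $z^s=q^s$ satisfy (2) for the vector $R/(1+\Lambda)$.

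### C. The inclusion $\frac12\mathcal C\subseteq\mathcal R$

Let $R$, $G$ and $q^s$ be as in part A. Define $\rho$ by (3) with $g=G$, $d(t,z)=\frac12t\cdot z$ and $T_i=[0,\max\mathcal T_i]$. By (17), the inequalities (18) hold again.

By (A1), the slope of $G$ in direction $i$ is at most $1/(2t_i)$. If $z_i>0$, some maximizer in (3) therefore has $t_i\le1/z_i$. It follows that the Lipschitz function $\rho$ decreases in $z_i$ at a rate of at most $1/(2z_i)$.

For $z\ge q^s$, let $v_i$ be the point of $[q_i^s,z_i]$ nearest to $1/s_i$, with $v_i=z_i$ if $s_i=0$. Use (18) from $q^s$ to $v$, and the bound on the rate of decrease from $v$ to $z$. This gives
$$\rho(q^s)-\rho(z)\le\frac12\sum_i\int_{q_i^s}^{z_i}\min\{s_i,1/u\}\,du\le2[c(s,z)-c(s,q^s)],$$
because $\min\{s_i,1/u\}\le2s_i/(1+s_iu)$. So $\rho/2$ and the points $z^s=q^s$ satisfy (2) for $R/2$.

## Appendix VII
## Proof of Theorem 6

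Let $\mu$ be the law of $S_1$, put $\xi(x)=C(x\bar P)$, and fix $\delta\in(0,1)$.

### A. Achievability

Use one Gaussian codebook of rate $r=L\bar C-(1+\delta)\sqrt{VL\log L}$. Random coding gives one sequence of codes that is reliable at all the countably many rational vectors $s$ with $c(s,P)>r$. Every other vector with $c(s,P)>r$ dominates one of these, and can simulate it by adding noise.

Since $\xi\ge0$ has finite variance,
$$\log\mathrm Ee^{-\theta(\xi(S_1)-\bar C)}=\tfrac12V\theta^2+o(\theta^2)\qquad\text{as }\theta\downarrow0.$$
The Chernoff bound with $\theta=(1+\delta)\sqrt{\log L/(VL)}$ gives $\Pr(c(S,P)\le r)\le L^{-(1+\delta)^2/2+o(1)}$. The expected rate is therefore at least $r-o(\sqrt L)$.

### B. Converse

Fix an interval $I=[\alpha,\beta]\subset(0,\infty)$ of positive probability. Define
$$f(x)=\big(\xi(x)-\mathrm E[\xi(S_1)\mid S_1\in I]\big)\,\mathbf 1\{x\in I\}.$$
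This function is bounded and has mean zero. Put $V_I=\mathrm Ef^2=\mathrm E[f\xi]$. Since $S_1>0$ almost surely, $V_I\to V$ as $I$ increases to $(0,\infty)$. We take $I$ large enough that $V_I>0$. The constants below depend only on $\mu$, $\bar P$, $I$ and $\delta$.

Let $R$ be achievable, and take $G$ and $F_s$ from Lemma 2. The loss is
$$L\bar C-\mathrm ER_S=\big[L\bar C-\mathrm EG(S)\big]+\mathrm E\big[G(S)-R_S\big], \tag{19}$$
and both terms are non-negative. We may assume that the loss is at most $\sqrt{VL\log L}$, since otherwise there is nothing to prove.

*1) A small loss makes $G$ nearly flat:* Let $s^{(i)}$ be $s$ with its $i$-th entry replaced by $\beta$, and put
$$D(s)=\sum_{i:\,s_i\in I}\big[G(s^{(i)})-G(s)\big].$$
By (A1), $0\le D\le L\xi(\beta)$. Let $q$ be given by (A4) for $F_s$ at $s$. Then (4) and (A4) give
$$D(s)\le\frac12\sum_{i:\,s_i\in I}(\beta-s_i)q_i\le\frac\beta\alpha\cdot\frac{s\cdot q}2\le\frac\beta\alpha F_s(s)=\frac\beta\alpha\big(G(s)-R_s\big).$$
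By (19), $\mathrm ED=O(\sqrt{L\log L})$.

*2) The flatness survives a change of law:* Let $\theta^*=(1-\delta)\sqrt{\log L/(V_IL)}$, and take $L$ large enough that $\theta^*\|f\|_\infty\le\frac12$. For $0\le\theta\le\theta^*$, let $\mathrm E_\theta$ denote expectation when the gains are i.i.d. with law $(1-\theta f)\mu$.

Under this law, the log-likelihood ratio $\sum_i\log(1-\theta f(S_i))$ has mean
$$L\big(\tfrac12V_I\theta^2+O(\theta^3)\big)\le\tfrac12(1-\delta)^2\log L+o(1)$$
and variance $O(\log L)$. By Chebyshev's inequality, it exceeds $\frac12(1-\delta)\log L$ with probability $O(1/\log L)$. Splitting the expectation according to this event gives, uniformly in $\theta$,
$$\mathrm E_\theta D\le L^{(1-\delta)/2}\,\mathrm ED+O(L/\log L)=o(L). \tag{20}$$

*3) Comparison of the two laws:* The function $\psi(\theta)=\mathrm E_\theta G(S)$ is a polynomial, and
$$\psi'(\theta)=-\sum_i\mathrm E_\theta\Big[\frac{f(S_i)}{1-\theta f(S_i)}\,G(S)\Big].$$
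The factor multiplying $G(S)$ has mean zero and vanishes unless $S_i\in I$. Since $G(S^{(i)})$ does not depend on $S_i$, we may replace $G(S)$ by $G(S)-G(S^{(i)})$ in the $i$-th term. Hence $|\psi'(\theta)|\le2\|f\|_\infty\mathrm E_\theta D$, which is $o(L)$ by (20).

By (A1), $\psi(\theta^*)\le L(\bar C-\theta^*V_I)$. Therefore
$$\mathrm ER_S\le\psi(0)\le L\bar C-L\theta^*V_I+o(L\theta^*)=L\bar C-(1-\delta-o(1))\sqrt{V_IL\log L}.$$
The error terms do not depend on $R$. Letting $L\to\infty$, and then $\delta\to0$ and $I\uparrow(0,\infty)$, completes the proof.
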